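# How Fast Do the Rich Get Richer? Monopoly and Takeover Time in Single-Lottery Proof-of-Stake

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Tang, Cong, Lim and Xu proved that when two miners compete under single-lottery Proof-of-Stake (SL-PoS), one of them eventually collects almost all rewards. We strengthen this theorem in their model of passive miners and a constant block reward $w$.

For any number $m\ge2$ of miners, we prove that a monopolist emerges almost surely. Every other miner's reward fraction after $n$ blocks is asymptotic to a positive random multiple of $n^{-1/2}$. We then show that the mean dynamics of SL-PoS has $m-1$ explicit conserved quantities, and we use them to find the time at which a miner first holds two thirds of the stake. Suppose that the initial shares are $a_1,\dots,a_m$, that $a_1<2/3$ is the unique largest one, and that $w$ is small in terms of these shares. With high probability, the total supply at that time is between about $3\Lambda$ and $10.1\Lambda$, where
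$$\Lambda=a_1\prod_{j\ge2}\frac{a_1}{a_1-a_j}-1 .$$
The two constants do not depend on $m$. If the initial shares are fixed and exactly $k\ge2$ miners tie for the lead, takeover needs order $w^{-(k+1)/2}$ blocks, in probability as $w\to0$.

**Keywords:** blockchain; incentive; fairness; PoS; Pólya urn; conservation law

## 1 Introduction

### 1.1 Background

A Proof-of-Stake (PoS) blockchain pays its miners in the asset that determines their chance of being paid again. A bias in the choice of block proposers can therefore accumulate until one miner controls the ledger. Whether this is a practical danger depends on how long it takes.

Huang et al. [1] compared four incentive models and found a systematic advantage for rich miners in one of them. This is SL-PoS, their model of NXT. Each miner divides a uniform hash value by her stake, and the smallest quotient wins. Their rich-get-richer theorem [1, Theorem 4.9] says that, with two miners, each reward fraction tends to $0$ or $1$ almost surely.

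That theorem gives no rate of convergence and no estimate of who wins. For more than two miners, Huang et al. prove that the probabilities of winning one block are not proportional to unequal stakes [1, Lemma 6.1]. They infer monopolization from simulations.

Quantitative results are available for urns that select color $i$ with probability proportional to a function $F_i(s_i)$ of its own count [9–12]. SL-PoS is outside that class, because the odds between two miners depend on the stakes of the others.

### 1.2 Contributions

We determine whether a monopolist emerges among $m$ miners, who is likely to win, and how long takeover needs. The main new ingredient is an exact linearization of the mean dynamics. For distinct stakes $s_1,\dots,s_m$, consider
$$I_j(s)=\frac{s_j^m}{\prod_{l\ne j}(s_j-s_l)} .$$
Under the mean dynamics, $I_j$ is constant for every miner except the richest. For the richest, it grows by exactly the amount of stake issued.

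Our results are the following.

1. **Monopoly with its exact rate.** For all $m\ge2$, all $w>0$ and all positive initial stakes, one miner's reward fraction tends to $1$ almost surely. Every other fraction is asymptotic to $\xi_j/\sqrt{wn}$ with a random $\xi_j\in(0,\infty)$ (Theorem 3.3). The probability that a poorer miner ever catches up with a richer one is exponentially small in $1/w$ (Theorem 3.2).
2. **Conservation laws and takeover time.** We prove the linearization above (Theorem 4.1). When the richest miner is unique and $w$ is small, the random process nearly conserves $\Lambda$ for all time, with high probability (Theorem 4.4). This locates the supply at takeover within a factor of about $3.4$ for any number of miners (Corollary 4.5).
3. **Tied leaders.** For fixed initial shares with $k\ge2$ tied leaders, and for perturbations of them of order $\sqrt w$, we find the limit law of the winner and of the long-run value of $\Lambda$ as $w\to0$. Takeover then needs order $w^{-(k+1)/2}$ blocks (Theorem 4.6).

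### 1.3 Organization

Section 2 sets up the model. Section 3 establishes monopoly, and Section 4 determines the takeover time. Section 5 gives examples and limitations, Section 6 compares with earlier work, and Section 7 concludes. All proofs are in Appendix A.

## 2 Incentive Model of SL-PoS

### 2.1 Assumptions and Definitions

We keep the assumptions of [1], except for the number of miners.

1. There are $m\ge2$ miners, with initial stakes $a_1,\dots,a_m>0$ summing to $1$.
2. For each block, miner $i$ draws a fresh independent variable $U_i$, uniform on $[0,1]$. The proposer is the miner who minimizes $U_i$ divided by her current stake.
3. The proposer's stake increases by a constant $w>0$.
4. Stakes change in no other way.

Let $S(n)$ be the stake vector after $n$ blocks. The total supply is then $1+wn$, and the reward fraction of miner $i$ is
$$\lambda_{i,n}=\frac{S_i(n)-a_i}{wn}.$$
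In the terminology of [1], *expectational fairness* for miner $i$ means $\mathbb E[\lambda_{i,n}]=a_i$. *Robust fairness*, or $(\varepsilon,\delta)$-fairness, means $\Pr[\,|\lambda_{i,n}-a_i|\le\varepsilon a_i]\ge1-\delta$.

We define the *takeover time* as
$$\tau=\min\{n:\ \max_iS_i(n)\ge\tfrac23(1+wn)\}.$$

For a stake vector $s$, write
$$|s|=\sum_is_i,\qquad s_*=\max_is_i,\qquad R=|s|-s_*,\qquad \rho=R/s_* .$$
Thus $R$ is the total stake of the leader's rivals, and the leader holds at least two thirds exactly when $\rho\le1/2$. The $i$th unit vector is $e_i$.

Multiplying all stakes and $w$ by one constant does not change the game. We may therefore restart it from any state.

### 2.2 Winning Probabilities

For nonzero $s\in[0,\infty)^m$ and $i\neq j$, put
$$r_i(s)=\int_0^{1/s_*}\prod_{l\ne i}(1-s_lz)\,dz,\qquad r_{ij}(s)=\int_0^{1/s_*}\prod_{l\ne i,j}(1-s_lz)\,dz .$$
Conditioning on $U_i/s_i=z$ shows that miner $i$ proposes the next block with probability
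$$p_i(s)=s_ir_i(s);$$
see [2] and the proof of [1, Lemma 6.1]. All these functions are locally Lipschitz, and $p$ is invariant under scaling of $s$.

**Lemma 2.1.** *The following hold for $i\ne j$.*

1. *$p_i-p_j=(s_i-s_j)r_{ij}$, and $r_{ij}\ge r_i\ge1/(2|s|)$.*
2. *$r_i-r_j$ has the same sign as $s_i-s_j$.*
3. *$mr_j-\sum_{l\ne j}r_{jl}=s_*^{-1}\prod_{l\ne j}(1-s_l/s_*)$.*
4. *If $s_i=s_*$, then $(1-\rho)/(2s_*)\le r_j\le1/(2s_*)$.*

Part 2 says that a richer miner earns more per unit of stake. Part 3 is the source of the conservation laws. The factor $1/2$ in part 4 becomes the growth exponent of the losing stakes.

## 3 Monopoly

### 3.1 Comparison with a Pólya Urn

If proposers were chosen in proportion to stake, the ratio $S_i/(S_i+S_j)$ would converge to a beta variable. We use this classical law to build supermartingales for SL-PoS. Let $B_{\alpha,\beta}$ have the $\mathrm{Beta}(\alpha,\beta)$ distribution.

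**Lemma 3.1.** *Fix $i\ne j$ and a bounded measurable function $g$ on $[0,1]$. Put $H_g(s)=\mathbb E[g(B_{s_i/w,\,s_j/w})]$. Then*
$$\sum_lp_l(s)H_g(s+we_l)\le H_g(s)$$
*in each of the following cases:*

*(a) $g$ is nonincreasing and $s_i\ge s_j$;*

*(b) $g(x)$ is a nonincreasing function of $|2x-1|$.*

Case (a) bounds the chance of an upset, whatever the other miners hold.

**Theorem 3.2.** *If $a_i>a_j$, then*
$$\Pr[S_j(n)\ge S_i(n)\text{ for some }n]\le2\Pr\big[B_{a_i/w,\,a_j/w}\le\tfrac12\big]\le2\exp\Big(-\frac{(a_i-a_j)^2}{2w(a_i+a_j)}\Big).$$

For integer parameters, the middle expression is Wallstrom's formula for the equalization probability of the classical Pólya urn [13].

### 3.2 Monopoly for Any Number of Miners

Case (b) of Lemma 3.1 prevents two stakes from being asymptotically equal. On the other hand, two miners can both keep positive limiting shares only if those shares are equal. So a single miner keeps a positive share.

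**Theorem 3.3.** *For every $m\ge2$, $w>0$ and positive initial stakes, there are almost surely a random miner $W$ and distinct random numbers $\xi_j\in(0,\infty)$, $j\ne W$, such that*
$$\lambda_{W,n}\to1\qquad\text{and}\qquad\sqrt{wn}\,\lambda_{j,n}\to\xi_j\quad(j\ne W).$$
*Moreover, $\Pr[W=i]>0$ for every $i$.*

For $m=2$, the first limit is [1, Theorem 4.9]. The second limit shows that each loser wins order $\sqrt n$ of the first $n$ blocks.

**Remark.** If $\varepsilon<\min\{1,(1-a_i)/a_i\}$, the fair interval for miner $i$ contains neither $0$ nor $1$. Hence, for every $\delta<1$, $(\varepsilon,\delta)$-fairness fails for all large $n$. Also, $\mathbb E[\lambda_{i,n}]\to\Pr[W=i]$. By Theorem 3.2, this limit is exponentially small in $1/w$ unless miner $i$ starts among the richest.

## 4 Takeover Time

### 4.1 Conservation Laws

The *mean dynamics* of the game is the differential equation $\dot s=p(s)$, in which time is the amount of stake issued. By Lemma 2.1(1), it preserves the sign of every difference $s_i-s_j$. The derivative of a function $f$ along it is
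$$\mathcal Lf=\sum_ip_i\,\partial_if .$$

**Theorem 4.1.** *Let $s\in(0,\infty)^m$, and suppose that $s_j$ differs from every other coordinate. Then $I_j(s)=s_j^m/\prod_{l\ne j}(s_j-s_l)$ satisfies*
$$\mathcal LI_j=\begin{cases}1,&s_j=s_*,\\0,&s_j<s_*.\end{cases}$$
*In particular, if $a_1>\dots>a_m$, the mean dynamics started at $a$ obeys*
$$I_1(s(t))=I_1(a)+t,\qquad I_j(s(t))=I_j(a)\quad(j\ge2).$$
*The gradients of $I_1,\dots,I_m$ are linearly independent at almost every $s$.*

The total supply also grows at unit speed. Subtracting it from the leader's coordinate gives the conserved quantity that we need.

**Definition 4.2 (Takeover Scale).** For $s$ with a unique largest coordinate, let
$$\Lambda(s)=s_*\prod_{j:\,s_j<s_*}\Big(1-\frac{s_j}{s_*}\Big)^{-1}-|s| .$$

Theorem 4.1 gives $\mathcal L\Lambda=0$. The next lemma shows that $\Lambda/|s|$ measures the distance from monopoly, uniformly in $m$.

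**Lemma 4.3.** *For positive $s$ with a unique largest coordinate,*
$$\frac{e^\rho}{1+\rho}-1\le\frac{\Lambda(s)}{|s|},\qquad\text{and if }\rho<1,\qquad\frac{\Lambda(s)}{|s|}\le\frac{\rho^2}{1-\rho^2}.\tag{1}$$
*In particular,*
$$\rho\le\tfrac12\ \Rightarrow\ |s|\ge3\Lambda(s),\qquad\qquad\rho>\tfrac12\ \Rightarrow\ |s|<10.09\,\Lambda(s).\tag{2}$$
*Moreover, $\Lambda(S(n))$ converges almost surely to a limit $\Lambda_\infty\in(0,\infty)$, and*
$$\Lambda_\infty\le\Big(\sum_{j\ne W}\xi_j\Big)^2\le2\Lambda_\infty .$$

The upper bound in (1) is an equality for two miners. The lower bound is approached when the leader has many equal rivals.

### 4.2 Takeover Time with a Unique Richest Miner

On the set $\mathcal O=\{s\in(0,\infty)^m:s_1>s_j\text{ for all }j\ge2\}$, define
$$K(s)=1+\sum_{j\ge2}\frac{s_j}{s_1-s_j},\qquad V(s)=\frac{K(s)^2}{s_1}+\frac1R .$$
The number $wV(a)$ controls the noise in $\ln\Lambda$ over the whole infinite game.

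**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $a\in\mathcal O$, $w>0$ and $0<\eta\le1$. With probability at least*
$$1-3\exp\Big(-\frac{c\,\eta^2}{wV(a)}\Big),$$
*miner 1 remains the unique richest miner forever, and*
$$e^{-\eta}\Lambda(a)\le\Lambda(S(n))\le e^{\eta}\Lambda(a)\qquad\text{for all }n\ge0 .$$

It matters that the bound holds for all $n$, since takeover can need a number of blocks exponential in $m$ (Section 5.1).

**Corollary 4.5.** *Let $a\in\mathcal O$, $0<\eta\le1$, $0<\delta<1$, and $w\le c\eta^2/(V(a)\ln(3/\delta))$. With probability at least $1-\delta$, the following hold for all $n$.*

1. *If $1+wn<3e^{-\eta}\Lambda(a)$, every miner holds less than two thirds of the stake.*
2. *If $1+wn\ge10.09\,e^{\eta}\Lambda(a)$, miner 1 holds at least two thirds of the stake.*
3. *If $j\ge2$, $0\le\varepsilon<1$ and $wn\ge\max\{1,\ 11\Lambda(a)/((1-\varepsilon)^2a_j^2)\}$, then $\lambda_{j,n}<(1-\varepsilon)a_j$.*

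*On the same event, if $a_1<2/3$,*
$$3e^{-\eta}\Lambda(a)\le1+w\tau\le10.09\,e^{\eta}\Lambda(a)+w .$$

Part 3 gives an explicit number of blocks after which a poorer miner never returns to her fair interval.

### 4.3 Takeover Time with Tied Richest Miners

The mean dynamics never breaks a tie, and $\Lambda$ diverges as a tie is approached. In the random game, noise opens gaps of order $\sqrt w$ between the leaders. Those gaps then set the takeover scale.

Fix $m$ and $a$ with $a_1=\dots=a_k>a_j$ for all $j>k$, where $2\le k\le m$. Let $s(t)$ be the mean dynamics started at $a$, and put
$$\Phi(t)=\exp\int_0^tr_{12}(s(u))\,du,\qquad\sigma^2=\int_0^\infty\frac{p_1(s(t))}{\Phi(t)^2}\,dt .$$

**Theorem 4.6.** *We have $0<\sigma^2\le a_1$. If $k=m$, then $\sigma^2=\frac{m-1}{m(m+1)}$.*

*Fix $\mu\in\mathbb R^m$ with zero sum, and start the game at $a+\sqrt w\,\mu$. Let $G_i\sim N(\mu_i,\sigma^2)$, $1\le i\le k$, be independent, and let $J$ be the index of the largest. As $w\to0$,*
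$$\big(W,\ w^{(k-1)/2}\Lambda_\infty\big)\ \xrightarrow{\ d\ }\ \bigg(J,\ \frac{a_1^m}{\prod_{j>k}(a_1-a_j)\ \prod_{j\le k,\,j\ne J}(G_J-G_j)}\bigg),$$
*and*
$$\Pr[\,2.9\,\Lambda_\infty\le w\tau\le10.1\,\Lambda_\infty]\to1 .$$
*In particular, $w^{(k+1)/2}\tau$ and its reciprocal are bounded in probability.*

Thus a lead of order $\sqrt w$ leaves the winner uncertain. This shows that the scale $\sqrt w$ in Theorem 3.2 is the correct one.

A share rises by at most $w$ per block, so Corollary 4.5 gives $\tau$ of order $1/w$ when the leader is unique and $a_1<2/3$. Consequently, the order $w^{-(k+1)/2}$ holds for every fixed allocation with all shares below $2/3$, where $k\ge1$ is the number of richest miners.

## 5 Discussion

### 5.1 Impact of the Initial Allocation

The table evaluates the takeover scale for several allocations. Here $H_m$ is the $m$th harmonic number.

| Initial shares | $\Lambda(a)$ |
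|---|---|
| $(0.8,\ 0.2)$ | $1/15$ |
| $0.2$ and nine equal rivals, as in [1, Table 1] | $\approx38.7$ |
| $a_j\propto1/j$ | $m/H_m-1$ |
| $a_j\propto m+1-j$ | $2m^m/(m+1)!-1$ |

The scale is nearly linear in $m$ in the third row and exponential in $m$ in the fourth. In general, (1) gives
$$1+\Lambda(a)\ge a_1e^{1/a_1-1}.$$
For example, suppose the unique richest miner holds $5\%$ and $w$ is small enough. Then, with high probability, the supply must grow more than ten million times before she holds two thirds. Monopoly is certain under SL-PoS, but dispersed ownership can postpone it for a very long time.

### 5.2 Comparison with Reported Simulations

For two miners, the conservation law says that $s_2^2/(s_1-s_2)$ is constant. With $a_2=0.2$, $w=0.01$ and $n=10^4$, it predicts a reward fraction of $2.3\%$ for the poorer miner. Huang et al. report an average of $2\%$ in this setting [1, Section 5.2]. This is only a consistency check, and no proof relies on it.

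### 5.3 Scope

Our results concern SL-PoS with a constant reward and no trading or strategic behavior. We have not computed the constant $c$ in Theorem 4.4. Theorem 4.6 is a limit for fixed $m$ and $a$, and we claim no uniformity in these parameters.

## 6 Related Work

**Incentive and Fairness.** The closest work is [1], from which we take the model and the definitions of fairness. Popov [2] earlier studied the NXT lottery, including its block probabilities and the effect of splitting an account. Fanti et al. [3], Roşu and Saleh [4], and Tang [5] analyze compounding under selection proportional to stake. Shares of honest miners are martingales in those models, so the bias studied here is absent.

**Urns with Feedback.** For two bins with feedback, Mitzenmacher, Oliveira and Spencer [9] found a Gaussian window for the winning probability. Theorem 4.6 has a window of the same kind. Oliveira [10] studied the persistence of a lead and the time until imbalance. Gottfried and Grosskinsky [11, 12] treat many colors, with results on the winner, fluid limits, fluctuations and the time to monopoly.

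These papers assume selection probabilities proportional to $F_i(s_i)$, which permits an embedding into independent birth processes. Under SL-PoS with $s_1>s_2>s_3$,
$$\frac{p_2}{p_3}=\frac{s_2(3s_1-s_3)}{s_3(3s_1-s_2)},$$
which depends on $s_1$. Their theorems therefore do not apply.

**Stochastic Approximation and Martingales.** Urns with general selection rules go back to Hill, Lane and Sudderth [6]. The theory of Pemantle [7] and Benaïm [8] offers another route to the qualitative part of Theorem 3.3, subject to checking its hypotheses at ties and at the boundary. Our direct proof uses the classical beta law, and Theorem 3.2 is an inequality version of Wallstrom's identity [13].

The exponential supermartingale behind Theorem 4.4 follows the method of Freedman [14]. The finite-horizon limit arguments behind Theorem 4.6 are also standard. To our knowledge, the conservation laws and the resulting takeover estimates are new.

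## 7 Conclusion

With passive miners and a constant reward, SL-PoS ends in monopoly for any number of miners, and the losers' reward fractions decay as $n^{-1/2}$. Its mean dynamics becomes linear in explicit rational coordinates. For small rewards and a unique leader, one product of initial stake ratios gives the supply at takeover up to an absolute factor. For fixed allocations and $w\to0$, each additional tied leader delays takeover by a factor of order $w^{-1/2}$. It remains open whether similar formulas hold when miners trade.

## A Missing Proofs

Let $X_{i,n}$ be the indicator that miner $i$ proposes block $n+1$. Put $\zeta_{i,n}=X_{i,n}-p_i(S(n))$. These are bounded martingale differences.

### Proof of Lemma 2.1

Let $Q(z)=\prod_{l\ne i,j}(1-s_lz)$, which is positive on $[0,1/s_*)$. All integrals below are over this interval unless stated otherwise. We have
$$p_i-p_j=\int\big[s_i(1-s_jz)-s_j(1-s_iz)\big]Q\,dz=(s_i-s_j)r_{ij},\qquad r_i-r_j=(s_i-s_j)\int zQ\,dz .$$
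Dropping a factor in $[0,1]$ gives $r_{ij}\ge r_i$. On $[0,1/|s|]$, the integrand of $r_i$ is at least $1-|s|z$, so $r_i\ge1/(2|s|)$. This proves parts 1 and 2.

For part 3, let $F(z)=\prod_{l\ne j}(1-s_lz)$. Writing $-s_lz=(1-s_lz)-1$ gives
$$zF'(z)=(m-1)F(z)-\sum_{l\ne j}\frac{F(z)}{1-s_lz}.$$
Hence $(zF)'=mF-\sum_{l\ne j}F/(1-s_lz)$. Integrating proves part 3.

For part 4, if $s_i=s_*$ then $1-\rho\le Q\le1$ on the interval, and $r_j=\int(1-s_*z)Q\,dz$. ∎

### Proof of Lemma 3.1

Put $\alpha=s_i/w$, $\beta=s_j/w$ and
$$\Delta=\mathbb E[g(B_{\alpha+1,\beta})]-\mathbb E[g(B_{\alpha,\beta+1})].$$
The law of $B_{\alpha,\beta}$ is the mixture of these two laws with weights $\alpha/(\alpha+\beta)$ and $\beta/(\alpha+\beta)$. So $H_g$ changes by $\beta\Delta/(\alpha+\beta)$ if $i$ wins, by $-\alpha\Delta/(\alpha+\beta)$ if $j$ wins, and not at all otherwise. Its expected change is
$$\frac{s_is_j}{s_i+s_j}\,(r_i-r_j)\,\Delta .$$
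In case (b) we may assume $s_i\ge s_j$ by symmetry. By Lemma 2.1(2), it then suffices in both cases to prove $\Delta\le0$. We use the fact that a nondecreasing likelihood ratio implies stochastic domination.

In case (a), the likelihood ratio of $B_{\alpha+1,\beta}$ to $B_{\alpha,\beta+1}$ is proportional to $x/(1-x)$, which is increasing.

In case (b), the density of $|2B_{\alpha,\beta}-1|$ at $y\in(0,1)$ is proportional to
$$(1-y^2)^{(\alpha+\beta)/2-1}\cosh\big((\alpha-\beta)\operatorname{artanh}y\big).$$
With $d=\alpha-\beta\ge0$ and $x=\operatorname{artanh}y$, the relevant likelihood ratio is proportional to $\cosh((d+1)x)/\cosh(|d-1|x)$. Its logarithmic derivative in $x$ is
$$(d+1)\tanh((d+1)x)-|d-1|\tanh(|d-1|x)\ge0 .$$
∎

### Proof of Theorem 3.2

Take $g=\mathbf 1_{[0,1/2]}$, and let $\nu$ be the first $n$ with $S_j(n)\ge S_i(n)$. By Lemma 3.1(a), $H_g(S(n\wedge\nu))$ is a nonnegative supermartingale. On $\{\nu<\infty\}$ we have $H_g(S(\nu))\ge1/2$. Hence $\Pr[\nu<\infty]\le2H_g(a)$.

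Let $\alpha=a_i/w$, $\beta=a_j/w$ and $t=(\alpha-\beta)/(\alpha+\beta)$. For independent standard gamma variables of shapes $\alpha$ and $\beta$, we have $H_g(a)=\Pr[\gamma_\alpha\le\gamma_\beta]$. Markov's inequality bounds this by
$$\mathbb E\,e^{t(\gamma_\beta-\gamma_\alpha)}=(1+t)^{-\alpha}(1-t)^{-\beta}\le e^{-(\alpha+\beta)t^2/2}.$$
The last step uses $(1+t)\ln(1+t)+(1-t)\ln(1-t)\ge t^2$. ∎

### Proof of Theorem 3.3

**Step 1: every stake diverges.** By Lemma 2.1(1), $p_i(S(n))\ge a_i/(2(1+wn))$. These probabilities have infinite sum, so the conditional Borel–Cantelli lemma gives $S_i(n)\to\infty$ almost surely.

**Step 2: every ratio of two stakes has a limit different from 1.** Fix $i\ne j$ and let
$$Y_n=\frac{S_i(n)-S_j(n)}{S_i(n)+S_j(n)}.$$
Given $S(n)$, the variable $2B_{S_i(n)/w,\,S_j(n)/w}-1$ has mean $Y_n$. Its variance is at most $w/(S_i(n)+S_j(n))$, which tends to $0$.

Apply Lemma 3.1(b) to $g(x)=-|2x-1|$. The bounded supermartingale $H_g(S(n))$ converges, and $H_g(S(n))+|Y_n|\to0$. So $|Y_n|$ converges almost surely.

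Next take $g(x)=\mathbf 1\{|2x-1|\le y\}$ with $y>0$. On $\{Y_n\to0\}$, Chebyshev's inequality gives $H_g(S(n))\to1$. By Lemma 3.1(b) and Fatou's lemma,
$$\Pr[Y_n\to0]\le\Pr\big[\,|2B_{a_i/w,\,a_j/w}-1|\le y\big].$$
The right side tends to $0$ with $y$, so $\lim|Y_n|>0$ almost surely. Since $Y_{n+1}-Y_n\to0$, the sign of $Y_n$ is eventually constant. Thus $S_i(n)/S_j(n)$ converges in $[0,\infty]$ to a limit other than $1$.

**Step 3: monopoly.** By Step 2, the share vector $S(n)/(1+wn)$ converges to a point $x$ of the simplex whose positive coordinates are distinct. The martingale strong law gives $n^{-1}\sum_{\ell<n}\zeta_{i,\ell}\to0$. By continuity of $p$,
$$x_i=\lim_n\lambda_{i,n}=p_i(x).$$
So $r_i(x)=1$ whenever $x_i>0$. By Lemma 2.1(2), all positive coordinates of $x$ are equal. Hence there is exactly one, whose index we call $W$.

**Step 4: the rate.** For every $j$,
$$\sum_{\ell\ge0}X_{j,\ell}\frac{w^2}{S_j(\ell)^2}\le\sum_{q\ge0}\frac{w^2}{(a_j+qw)^2}<\infty .\tag{3}$$
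The conditional variance of $\zeta_{j,\ell}$ is at most the conditional mean of $X_{j,\ell}$. So, by (3), the martingale $\sum_{\ell<n}w\zeta_{j,\ell}/S_j(\ell)$ is bounded in $L^2$ and converges. Also,
$$\ln S_j(n)=\ln a_j+\sum_{\ell<n}X_{j,\ell}\ln\big(1+w/S_j(\ell)\big).$$
Using (3) and $0\le u-\ln(1+u)\le u^2/2$ for $u\ge0$, we conclude that
$$\ln S_j(n)-w\sum_{\ell<n}r_j(S(\ell))\quad\text{has a finite limit almost surely.}\tag{4}$$

Let $\rho_n=\rho(S(n))$, which tends to $0$ by Step 3. For $j\ne W$ and large $n$, Lemma 2.1(4) gives
$$wr_j(S(n))=\frac{w}{2(1+wn)}\big(1+O(\rho_n)\big).\tag{5}$$
From (4) and (5), $S_j(n)=n^{1/2+o(1)}$ for every $j\ne W$. Hence $\rho_n=n^{-1/2+o(1)}$, and the error terms in (5) are summable. A second use of (4) shows that $\ln S_j(n)-\frac12\ln n$ has a finite limit. This gives $\xi_j\in(0,\infty)$. The $\xi_j$ are distinct by Step 2.

**Step 5: anyone can win.** With positive probability, miner $i$ wins the first $N$ blocks. Restart the game at that state. For large $N$, Theorem 3.2 and a union bound show that, with positive probability, nobody ever catches up with her. ∎

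### Proof of Theorem 4.1

We have $\mathcal L\ln s_j=r_j$. By Lemma 2.1(1), $\mathcal L\ln|s_j-s_l|=r_{jl}$. Lemma 2.1(3) therefore gives
$$\mathcal L\ln|I_j|=mr_j-\sum_{l\ne j}r_{jl}=\frac1{s_*}\prod_{l\ne j}\Big(1-\frac{s_l}{s_*}\Big).$$
If $s_j<s_*$, one factor vanishes. If $s_j=s_*$, the right side equals $1/I_j$.

For independence, consider the matrix with entries $\partial\ln|I_j|/\partial\ln s_l$. As all ratios $s_j/s_{j+1}$ tend to infinity, it tends to a triangular matrix with diagonal $1,2,\dots,m$. Its determinant is thus a nonzero rational function, and it vanishes only on a null set. ∎

### Proof of Lemma 4.3

Label the leader $1$ and put $u_j=s_j/s_1$, so that $\sum_{j\ge2}u_j=\rho$. Then
$$\frac{\Lambda(s)}{|s|}=\frac{\prod_{j\ge2}(1-u_j)^{-1}}{1+\rho}-1 .$$
The inequalities $1-\rho\le\prod_{j\ge2}(1-u_j)\le e^{-\rho}$ give (1). Both bounds in (1) increase with $\rho$. At $\rho=1/2$ they equal $\frac23\sqrt e-1>1/10.09$ and $1/3$, which gives (2).

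Let $h_q$ be the sum of all monomials of degree $q$. Expanding the geometric series yields
$$\Lambda(s)=\sum_{q\ge2}s_1^{1-q}\,h_q(s_2,\dots,s_m).\tag{6}$$
The coefficients of $h_q$ are at most those of $R^q$, and $h_2\ge R^2/2$. In particular,
$$\Lambda(s)\ge\frac{R^2}{2s_1}.\tag{7}$$

By Theorem 3.3, along the process the terms of (6) with $q\ge3$ have sum $O(R^3/s_*^2)\to0$. The term $q=2$ tends to $\Lambda_\infty=h_2((\xi_j)_{j\ne W})$. The bounds $R^2/2\le h_2\le R^2$ give the last claim. ∎

### Proof of Theorem 4.4

Throughout this proof, $C$ denotes an absolute constant that may change from line to line. On $\mathcal O$, put $u_j=s_j/s_1$ and
$$b_1=\frac K{s_1},\qquad b_j=\frac1{s_1-s_j}+\frac1R\quad(j\ge2).$$
The definition of $K$ gives
$$\frac1{s_1-s_j}\le\frac K{s_1},\qquad\sum_{j\ge2}\frac{u_j}{(1-u_j)^2}\le K^2 .\tag{8}$$

**Step 1: derivative bounds.** We claim that each $\varphi\in\{\ln K,\ \ln\Lambda,\ -\ln\Lambda\}$ satisfies, on $\mathcal O$ and for every $i$,
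$$\mathcal L\varphi\le0,\qquad|\partial_i\varphi|\le Cb_i,\qquad|\partial_i^2\varphi|\le Cb_i^2 .\tag{9}$$

We know that $\mathcal L\Lambda=0$. The function $K$ increases in each $u_j$, and $\mathcal L\ln u_j=r_j-r_1<0$. So $\mathcal LK\le0$. For the other two bounds, it suffices to prove $|\partial_if|\le Cb_if$ and $|\partial_i^2f|\le Cb_i^2f$ for $f=K$ and $f=\Lambda$.

For $K$, the first inequality in (8) gives
$$|\partial_1K|=\sum_{j\ge2}\frac{s_j}{(s_1-s_j)^2}\le b_1K,\qquad\partial_1^2K=\sum_{j\ge2}\frac{2s_j}{(s_1-s_j)^3}\le2b_1^2K,$$
and, for $j\ge2$,
$$\partial_jK=\frac{s_1}{(s_1-s_j)^2}\le b_jK,\qquad\partial_j^2K=\frac{2s_1}{(s_1-s_j)^3}\le2b_j^2K .$$

For $\Lambda=I_1-|s|$, suppose first that $\rho\ge1/2$. By (2), $I_1\le12\Lambda$. Direct differentiation gives
$$\partial_jI_1=\frac{I_1}{s_1-s_j},\qquad\partial_j^2I_1=\frac{2I_1}{(s_1-s_j)^2}\quad(j\ge2),\qquad\partial_1\ln I_1=\frac{2-K}{s_1}.$$
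Since $|2-K|\le K$ and $|\partial_1K|\le b_1K$, we have $|\partial_1\ln I_1|\le b_1$ and $|\partial_1^2\ln I_1|\le2b_1^2$. Thus $|\partial_iI_1|\le b_iI_1$ and $|\partial_i^2I_1|\le3b_i^2I_1$ for all $i$. Also, $\partial_i|s|=1\le I_1/s_1\le b_iI_1$. The required bounds follow in this case.

Suppose next that $\rho<1/2$. Differentiate (6) term by term and compare the coefficients of $h_q$ with those of $R^q$. For $j\ge2$, this gives
$$|\partial_1\Lambda|\le C\rho^2,\qquad|\partial_1^2\Lambda|\le\frac{C\rho^2}{s_1},\qquad|\partial_j\Lambda|\le C\rho,\qquad|\partial_j^2\Lambda|\le\frac C{s_1}.$$
By (7), $\Lambda\ge s_1\rho^2/2$. After division by $\Lambda$, the four bounds become $C/s_1$, $C/s_1^2$, $C/R$ and $C/R^2$. This proves (9).

**Step 2: one block.** Write $K_0=K(a)$ and $V=V(a)$, and let
$$\mathcal G=\{s\in\mathcal O:\ s_i\ge a_i\text{ for all }i,\ K(s)\le eK_0\}.$$
Let $c_1\le1/(2e)$ be a small absolute constant, to be chosen in Step 4. Put
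$$c=c_1/2,\qquad\theta=\frac{c_1\eta}{wV}.$$
If $\theta<1$, the probability bound in the theorem is negative and there is nothing to prove. So assume $\theta\ge1$. Then $wV\le\theta wV\le c_1$.

Let $s\in\mathcal G$. By (8), $b_i\le eV$, so $wb_i\le1/2$ for all $i$. In particular, $w$ is at most half of each of $s_1$, $R$ and $s_1-s_j$. The segment from $s$ to $s+we_i$ therefore lies in $\mathcal O$, and $b_i\le2b_i(s)$ along it.

Fix one of the three functions $\varphi$ and put $\Delta_i=\varphi(s+we_i)-\varphi(s)$. Taylor's theorem and (9) give
$$|\Delta_i|\le Cwb_i,\qquad\sum_ip_i\Delta_i\le Cw^2\sum_ip_ib_i^2 .\tag{10}$$

**Step 3: a potential that bounds the noise.** Lemma 2.1(2) gives $p_j\le p_1u_j$. Together with (8), this yields
$$\sum_ip_ib_i^2\le\frac{3p_1K^2}{s_1^2}+\frac{2(1-p_1)}{R^2}.$$
Let $\Psi(s)=K_0^2/s_1+1/R$, so that $\Psi(a)=V$. Put $d_i=\Psi(s)-\Psi(s+we_i)$ and $\bar d=\sum_ip_id_i$. For $s\in\mathcal G$ and $j\ge2$,
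$$\frac{wK_0^2}{2s_1^2}\le d_1\le wV^2,\qquad\frac w{2R^2}\le d_j\le wV^2 .$$
Since $K\le eK_0$ on $\mathcal G$, it follows that
$$w\sum_ip_ib_i^2\le C\bar d .\tag{11}$$

**Step 4: a supermartingale.** For a constant $A>0$, let
$$M(s)=\exp\big(\theta\varphi(s)+A\theta^2w\Psi(s)\big).$$
If miner $i$ wins at $s\in\mathcal G$, then $\ln M$ changes by $y_i=\theta\Delta_i-A\theta^2wd_i$. We have $|y_i|\le Cc_1+Ac_1^2$. From (10), (11), $d_i\le wV^2$ and $\theta\ge1$,
$$\sum_ip_i(y_i+y_i^2)\le\theta^2w\bar d\,\big(C'-A+2A^2c_1^2\big),$$
where $C'$ is absolute and does not depend on $A$ or $c_1$.

Take $A=C'+1$. Then choose $c_1$ so small that $Ac_1\le1/2$ and $|y_i|\le1$. The right side above is now nonpositive. Since $e^y\le1+y+y^2$ for $|y|\le1$, we obtain $\sum_ip_ie^{y_i}\le1$.

Let $\nu$ be the first exit time of $S(n)$ from $\mathcal G$. By Step 2, $S(\nu)\in\mathcal O$ when $\nu$ is finite. So $M(S(n\wedge\nu))$ is a well-defined nonnegative supermartingale. Since $\Psi\ge0$, the maximal inequality gives
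$$\Pr\big[\varphi(S(n))\ge\varphi(a)+\eta\text{ for some finite }n\le\nu\big]\le e^{-\theta\eta+A\theta^2wV}\le e^{-\theta\eta/2}=e^{-c\eta^2/(wV)}.$$

**Step 5: conclusion.** Take a union bound over the three functions $\varphi$. Outside the three exceptional events, $K(S(n))<e^\eta K_0\le eK_0$ for all finite $n\le\nu$. A finite $\nu$ would require $K(S(\nu))>eK_0$, so $\nu=\infty$. The bounds on $\pm\ln\Lambda$ therefore hold for all $n$. ∎

### Proof of Corollary 4.5

Work on the event of Theorem 4.4, which has probability at least $1-\delta$. Parts 1 and 2 follow from (2). If $a_1<2/3$, then $\tau\ge1$, and the bounds on $\tau$ follow by applying these parts at times $\tau$ and $\tau-1$.

For part 3, (7) and $wn\ge1$ give
$$\lambda_{j,n}^2\le\frac{R(S(n))^2}{(wn)^2}\le\frac{2e\Lambda(a)(1+wn)}{(wn)^2}\le\frac{4e\Lambda(a)}{wn}.$$
The claim follows because $4e<11$. ∎

### Proof of Theorem 4.6

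We follow the game for $N=\lfloor t/w\rfloor$ blocks, apply Theorem 4.4 from that time on, and finally let $t\to\infty$.

**Step 1: the mean dynamics at a tie.** By Lemma 2.1(1), the first $k$ coordinates of $s(t)$ keep a common value $y(t)$, which exceeds all other coordinates. We have $\dot y=p_1\ge1/m$, so $y(t)\to\infty$. Since $r_{12}\ge r_1=\dot y/y$,
$$\Phi(t)\ge y(t)/a_1 .\tag{12}$$
Hence $0<\sigma^2\le\int_{a_1}^\infty(a_1/y)^2\,dy=a_1$.

Put $\Gamma(t)=y(t)^m/\prod_{j>k}(y(t)-s_j(t))$. For $j=1$, the right side of Lemma 2.1(3) vanishes because $s_2=s_*$. Thus
$$(\ln\Gamma)'=mr_1-\sum_{j>k}r_{1j}=(k-1)r_{12},$$
and so
$$\Gamma(t)=\Gamma(0)\,\Phi(t)^{k-1}.\tag{13}$$
If $k=m$, then $a_1=1/m$ and $\Phi=(y/a_1)^{m/(m-1)}$. In that case
$$\sigma^2=\int_{a_1}^\infty(a_1/y)^{2m/(m-1)}\,dy=\frac{m-1}{m(m+1)}.$$

**Step 2: the gaps after $N$ blocks.** Fix $t>0$. We have
$$S(n)=S(0)+w\sum_{\ell<n}p(S(\ell))+w\sum_{\ell<n}\zeta_\ell .$$
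By Doob's inequality, the maximum of the last term over $n\le N$ has second moment $O(wt)$. For small $w$, all these states lie in a fixed compact subset of $(0,\infty)^m$, on which $p$ is Lipschitz. Gronwall's inequality gives
$$\max_{n\le N}\|S(n)-s(wn)\|\to0\quad\text{in probability.}\tag{14}$$

For distinct $i,j\le k$, let
$$D_n^{ij}=S_i(n)-S_j(n),\qquad P_n^{ij}=\prod_{\ell<n}\big(1+wr_{ij}(S(\ell))\big).$$
Lemma 2.1(1) gives $D_{n+1}^{ij}=(1+wr_{ij}(S(n)))D_n^{ij}+w(\zeta_{i,n}-\zeta_{j,n})$. Therefore
$$\frac{D_N^{ij}}{\sqrt w\,P_N^{ij}}=\mu_i-\mu_j+\sqrt w\sum_{n<N}\frac{\zeta_{i,n}-\zeta_{j,n}}{P_{n+1}^{ij}}.\tag{15}$$
The factor $P_{n+1}^{ij}$ is known at time $n$. So the last term of (15) is a martingale, with increments at most $2\sqrt w$ in absolute value.

By (14), $P_n^{ij}-\Phi(wn)\to0$ in probability, uniformly in $n\le N$. At the state $s(u)$, the covariance matrix of the first $k$ winner indicators is $p_1\mathrm{Id}-p_1^2\mathbf 1\mathbf 1^{\mathsf T}$. The rank-one part vanishes on differences. So the predictable covariance of the martingales in (15) for $(i,j)$ and $(i',j')$ converges in probability to
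$$\sigma_t^2\,\langle e_i-e_j,\ e_{i'}-e_{j'}\rangle,\qquad\text{where }\sigma_t^2=\int_0^t\frac{p_1(s(u))}{\Phi(u)^2}\,du .$$

A martingale array with uniformly vanishing increments, whose predictable covariance converges in probability to a constant matrix, has a centered Gaussian limit with that covariance. This is [15, Corollary 3.1] combined with the Cramér–Wold device.

Let $Z_1,\dots,Z_k$ be independent standard normal variables, and put $G_i^t=\mu_i+\sigma_tZ_i$. We conclude that, jointly for $i,j\le k$,
$$w^{-1/2}\big(S_i(N)-S_j(N)\big)\xrightarrow{\ d\ }\Phi(t)\,(G_i^t-G_j^t).\tag{16}$$

**Step 3: the state after $N$ blocks.** Let $J_t$ be the index of the largest $G_i^t$. By (14) and (16), with probability tending to one, $S(N)$ has a unique leader $W_N$, and $W_N\le k$. On the complementary event, define the quantities below arbitrarily. The continuous mapping theorem and (13) give
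$$\big(W_N,\ w^{(k-1)/2}\Lambda(S(N))\big)\xrightarrow{\ d\ }\bigg(J_t,\ \frac{\Gamma(0)}{\prod_{j\le k,\,j\ne J_t}(G_{J_t}^t-G_j^t)}\bigg).\tag{17}$$
Evaluate $V$ with $W_N$ in the role of miner 1. In the same way,
$$wV(S(N))\xrightarrow{\ d\ }\Theta_t:=\frac{y(t)}{\Phi(t)^2}\bigg(\sum_{j\le k,\,j\ne J_t}\frac1{G_{J_t}^t-G_j^t}\bigg)^2 .$$
As $t\to\infty$, we have $\sigma_t\to\sigma>0$, and $y(t)/\Phi(t)^2\to0$ by (12). Thus $\Theta_t\to0$ almost surely. Also, the right side of (17) converges in distribution to the limit stated in the theorem.

**Step 4: the rest of the game.** Fix $0<\eta\le1$. Let $\mathcal E$ be the event that, for all $n\ge N$, miner $W_N$ is the unique leader and
$$|\ln\Lambda(S(n))-\ln\Lambda(S(N))|\le\eta .$$
The product $wV$ is unchanged when stakes and reward are rescaled together. So the Markov property and Theorem 4.4 give
$$\limsup_{w\to0}\Pr[\mathcal E^c]\le\mathbb E\big[\min\{1,\ 3e^{-c\eta^2/\Theta_t}\}\big]\xrightarrow[t\to\infty]{}0 .\tag{18}$$
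On $\mathcal E$, we have $W=W_N$ and $|\ln\Lambda_\infty-\ln\Lambda(S(N))|\le\eta$.

Take logarithms of the second coordinates in (17), and test against a bounded Lipschitz function. Letting $w\to0$, then $t\to\infty$, and then $\eta\to0$ proves the stated convergence in distribution. This is the approximation argument of [16, Theorem 3.2].

**Step 5: the takeover time.** Along $s(\cdot)$, every share is at most $1/k\le1/2$. So (14) gives $\Pr[\tau>N]\to1$. By Theorem 3.3, $\tau$ is finite almost surely. On $\mathcal E\cap\{\tau>N\}$, apply (2) at times $\tau$ and $\tau-1$ to obtain
$$1+w\tau\ge3e^{-2\eta}\Lambda_\infty,\qquad1+w(\tau-1)\le10.09\,e^{2\eta}\Lambda_\infty .$$
Choose $\eta$ so small that $3e^{-2\eta}>2.9$ and $10.09\,e^{2\eta}<10.1$. Since $k\ge2$, Step 4 shows that $\Lambda_\infty\to\infty$ in probability. Letting $w\to0$ and then $t\to\infty$, and using (18), gives
$$\Pr[\,2.9\,\Lambda_\infty\le w\tau\le10.1\,\Lambda_\infty]\to1 .$$
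The limit of $w^{(k-1)/2}\Lambda_\infty$ is almost surely positive and finite, which proves the last assertion. ∎
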